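\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,dsfont}
\usepackage{hyperref}

\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathds{1}}
\newcommand{\ad}{\mathrm{ad}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\ninf}[1]{\Vert #1\Vert_\infty}
\newcommand{\ntwo}[1]{\Vert #1\Vert_2}
\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Optimal approximate quantum states for fermions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many preparations of an $N$--mode fermionic state are needed to build a classical description from which the expectation value of any few--body observable, chosen after the measurement, can be estimated to within $\epsilon$ times its spectral norm. For qubits this number is independent of $N$. For fermions we show that it is $\Theta(\sqrt N/\epsilon+1/\epsilon^2)$ for one--body observables and, when $\epsilon\geqslant1/N$, $\Theta(\min\{N/\epsilon^2,N^{3/2}/\epsilon\})$ for two--body observables, the class that contains electronic Hamiltonians. At fixed precision these costs are the square roots of the best possible single--copy costs, and the cost for three--body observables is $\Theta(N^2)$. The lower bounds hold for arbitrary joint measurements and estimators. For every $k\geqslant2$ we also find the optimal cost for $k$--body observables when at most $t\leqslant N^2$ copies are measured together: it is $\Theta(N^k/(\min\{t,N\}\epsilon^2))$. It is attained by an explicit procedure in which the copies interact, one at a time, with a common set of pointers.
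\end{abstract}

\section{Introduction}
A record of measurement outcomes can stand in for a density matrix whenever it suffices to predict the expectation values of interest. Paini, Kalev, Padilha and Ruck~\cite{Paini} call such a record an {\it approximate quantum state}; it is also known as a classical shadow~\cite{HKP}. For $N$ qubits they obtain it by measuring each qubit along a random direction. The resulting error depends on the observable and on the number $M$ of preparations, but not on $N$. In particular, a value of $M$ independent of $N$ suffices for any Hamiltonian made of $k$--qubit terms, if the error is measured in units of its spectral norm.\footnote{The estimator of Ref.~\cite{Paini} is the value at $z=3$ of $\tr[O\bigotimes_j(\one+z\,m_j\,\vec\sigma\cdot\vec n_j)/2]$. This polynomial in $z$ has degree at most $k$ and is bounded by $\ninf O$ on $[-1,1]$, so the estimator is bounded by $\ninf O$ times a function of $k$.}

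Electronic Hamiltonians escape this guarantee, because encoding fermions in qubits produces terms whose weight grows with the number of modes. Ref.~\cite{Paini} ends by proposing to avoid the encoding and to define approximate states directly for fermions. Several fermionic protocols have since been developed~\cite{Zhao,Wan,OGorman,McNulty,WestPractical}. They measure one copy at a time, and in that setting $k$--body observables on $N$ modes require of the order of $N^k$ copies~\cite{Bonet,King,Anschuetz}. Joint measurements on two copies remove the polynomial dependence for the monomials of a basis fixed in advance~\cite{King}, but this guarantee does not extend to arbitrary observables of bounded norm. We return to these works in Sec.~\ref{sec:related}.

This leaves the question of whether fermions admit approximate states of a cost independent of $N$ when every measurement is allowed and, if they do not, what the cost is. In this work we show that they do not. At fixed precision the optimal costs for one--, two-- and three--body observables are of order $\sqrt N$, $N$ and $N^2$, against $N$, $N^2$ and $N^3$ for single--copy measurements. The definitions, the precise statement and the measurement procedures are given in the next section, and the lower bound in Sec.~\ref{sec:lower}. The proofs are in the appendices.

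\section{Expectation value estimation and the fermionic approximate state}\label{sec:main}
Let $\gamma_1,\ldots,\gamma_{2N}$ be the Majorana operators of $N$ modes. They are Hermitian, act on $\mathbb C^{2^N}$ and satisfy $\{\gamma_i,\gamma_j\}=2\delta_{ij}\one$. To a set $S=\{i_1<\cdots<i_r\}$ we associate the Hermitian unitary monomial $\Gamma_S=i^{r(r-1)/2}\gamma_{i_1}\cdots\gamma_{i_r}$, of degree $r$. The real span of the monomials of degree $r$ is denoted by $\V_r$. For $A=\sum_Sa_S\Gamma_S$ we write $\ninf A$ for the spectral norm and
\begin{align}
\ntwo A^2=\sum_Sa_S^2=2^{-N}\tr[A^2]\leqslant\ninf A^2 .
\end{align}
A {\it $k$--body observable} is an element of $\V_0\oplus\V_2\oplus\cdots\oplus\V_{2k}$. This class does not depend on the choice of orbitals. Throughout, $k$ is fixed. The positive constants $c_k$ and $C_k$, which may change from line to line, and those implied by ${\cal O}$, $\Omega$ and $\Theta$ depend only on $k$.

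An {\it approximate state} is the classical outcome of a measurement on $M$ copies of an unknown density operator $\rho$. The measurement is chosen without knowledge of the observable. We say that it has precision $\epsilon$ if, for every $\rho$ and every $k$--body observable $O$, an estimate $\langle O\rangle_M$ can be computed from the outcome such that
\begin{align}\label{eq:task}
\Pr\big[\,|\langle O\rangle_M-\tr[\rho O]|\leqslant\epsilon\ninf O\,\big]\geqslant2/3 .
\end{align}
As usual, taking medians over ${\cal O}(\log K)$ repetitions gives the same guarantee for $K$ observables at once.

We denote by $M_k(\epsilon)$ the least $M$ for which precision $\epsilon$ can be reached. We denote by $M_k(\epsilon,t)$ the least $M$ when the copies are measured in batches of at most $t$, the size and the measurement of each batch being allowed to depend on the earlier outcomes.

\begin{theorem}
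For every $k$ there are $N_k$ and $\epsilon_k>0$ such that, for $N\geqslant N_k$ and $0<\epsilon\leqslant\epsilon_k$,
\begin{align}
M_1(\epsilon)&=\Theta\Big(\frac{\sqrt N}{\epsilon}+\frac1{\epsilon^2}\Big),\label{eq:t1}\\
M_2(\epsilon)&=\Theta\Big(\min\Big\{\frac N{\epsilon^2},\frac{N^{3/2}}{\epsilon}\Big\}\Big)&&\text{if }\epsilon\geqslant1/N,\label{eq:t2}\\
M_k(\epsilon,t)&=\Theta\Big(\frac{N^k}{\min\{t,N\}\,\epsilon^2}\Big)&&\text{if }k\geqslant2\text{ and }1\leqslant t\leqslant N^2,\label{eq:t3}\\
c_k\frac{N^{(k+1)/2}}{\epsilon}&\leqslant M_k(\epsilon)\leqslant C_k\frac{N^{k-1}}{\epsilon^2}&&\text{if }k\geqslant3.\label{eq:t4}
\end{align}
In particular, $M_3(\epsilon)$ is of order $N^2$ at fixed $\epsilon$. The lower bounds hold even if $O$ conserves the particle number and $\rho$ has a definite particle number.
\end{theorem}

The homogeneous components of a $k$--body observable $O$ have spectral norm at most $C_k\ninf O$ (App.~\ref{app:poly}), and each can be estimated on its own share of the copies. In the rest of this section we therefore take $O\in\V_{2k}$. We begin with $k=1$, where the measurement is simplest, and then use that measurement as a building block.

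\subsection{One--body observables}\label{sec:one}
Let $\alpha$ range over the pairs of Majorana indices and let $O=\sum_\alpha a_\alpha\Gamma_\alpha$. We use one {\it pointer} for each pair, that is, a continuous variable with $[\hat x_\alpha,\hat p_\alpha]=i$. Fix a batch size $t\leqslant N$ and let $M$ be a multiple of $t$. The procedure is the following:
\begin{enumerate}
\item Prepare each pointer in the centred Gaussian state with $\langle\hat p_\alpha^2\rangle=1/(8N)$ and $\langle\hat x_\alpha^2\rangle=2N$,
\item for each of $t$ copies of $\rho$ in turn, apply $\exp(-i\sum_\alpha\hat p_\alpha\Gamma_\alpha)$ to the copy and the pointers, and discard the copy,
\item measure the positions and record $y_\alpha=x_\alpha/\mu$,
\item perform steps 1--3 $M/t$ times.
\end{enumerate}
The calibration factor $\mu\in[2/3,1]$ does not depend on $\rho$ or $t$ and is given in Eq.~\eqref{eq:mu}. Following Ref.~\cite{Paini}, we call the vector $y$ a {\it snapshot}. We prove in App.~\ref{app:one} that the estimator $R[O]=\sum_\alpha a_\alpha y_\alpha$ is unbiased and that
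\begin{align}\label{eq:var1}
\var(R[O])\leqslant\frac{\tr[\rho O^2]-\tr[\rho O]^2}{t}+\frac{144N}{t^2}\ntwo O^2,
\end{align}
once the snapshot is normalised per copy, $y_\alpha\to y_\alpha/t$. From now on we keep $y_\alpha=x_\alpha/\mu$ and write this factor explicitly, so that $R[O]=t^{-1}\sum_\alpha a_\alpha y_\alpha$.

The first term of Eq.~\eqref{eq:var1} is the variance obtained by measuring $O$ itself on each copy. The second is the cost of not knowing $O$. It falls as $1/t^2$ because the displacements of a pointer add up over the batch, whereas its noise enters only once.

\subsection{\boldmath{$k$}--body observables}\label{sec:k}
A monomial of degree $2k$ is a product of $k$ commuting quadratic monomials. We measure the factors with separate groups of pointers and multiply the readings. The product contains unwanted correlations between different copies, which we remove with random signs. One snapshot is obtained as follows:
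\begin{enumerate}
\item Assign each Majorana index independently and uniformly to one of $k$ blocks $B_1,\ldots,B_k$, and prepare a pointer as above for each pair $\alpha$ contained in a block,
\item for each copy $c=1,\ldots,t$, draw signs $\omega_{c1},\ldots,\omega_{ck}$ uniformly among those with product $1$, apply $\exp(-i\sum_j\omega_{cj}\sum_{\alpha\subseteq B_j}\hat p_\alpha\Gamma_\alpha)$, and discard the copy,
\item measure the positions, and record the blocks and the numbers $y_\alpha=x_\alpha/\mu_j$ for $\alpha\subseteq B_j$.
\end{enumerate}
Here $\mu_j$ is the calibration factor for a block of $|B_j|$ indices. Let $\tilde O$ be the part of $O$ formed by the monomials with exactly two indices in each block. We can write
\begin{align}
\tilde O=\sum_{\bm\alpha}a_{\bm\alpha}\,\Gamma_{\alpha_1}\cdots\Gamma_{\alpha_k},\qquad\bm\alpha=(\alpha_1,\ldots,\alpha_k),\quad\alpha_j\subseteq B_j,
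\end{align}
with real coefficients. Each monomial is retained with probability $q_k=(2k)!/(2k^2)^k$. We define the estimator
\begin{align}\label{eq:est}
R[O]=\frac1{q_k\,t}\sum_{\bm\alpha}a_{\bm\alpha}\,y_{\alpha_1}\cdots y_{\alpha_k}
\end{align}
and let $\langle O\rangle_M$ be its average over $M/t$ independent snapshots. For $k=1$ this is the procedure of Sec.~\ref{sec:one}. We show in App.~\ref{app:k} that the estimate is unbiased and that, for every state and every $t\leqslant N$,
\begin{align}\label{eq:vark}
\var(\langle O\rangle_M)\leqslant C_k\,\frac{N^k}{t\,M}\,\ninf O^2 .
\end{align}

For $t=N$ the approximate state consists of at most $3MN$ numbers, as in the qubit case. For two--body observables it amounts to ${\cal O}(1/\epsilon^2)$ snapshots, whatever the value of $N$. The copies are never stored, and each undergoes only a free--fermion unitary controlled by the pointers.

\subsection{High precision}\label{sec:high}
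For small $\epsilon$ it becomes preferable to couple the pointers directly to the monomials of degree $2k$. Let $O=\sum_Sa_S\Gamma_S$, let $D=\binom{2N}{2k}$, and let a superscript $(c)$ denote action on the $c$th copy. Set
\begin{align}\label{eq:param}
\theta=\min\Big\{\frac N{8k^2D},\frac1{MN^{(k-1)/2}}\Big\},\qquad T=M(D+N^2),\qquad\tau=\frac{\theta D}T .
\end{align}
The same $M$ copies are used in each of the rounds $s=1,\ldots,T$:
\begin{enumerate}
\item Draw a set $S_s$ of $2k$ indices uniformly,
\item prepare a pointer in the centred Gaussian state with $\langle\hat p^2\rangle=\tau$ and $\langle\hat x^2\rangle=1/(4\tau)$,
\item apply $\exp(-i\hat p\sum_{c=1}^M\Gamma^{(c)}_{S_s})$ and record the position $x_s$ of the pointer.
\end{enumerate}
Let $\varphi$ be the fraction of the monomials of degree $2k$ that anticommute with a given one, and let $\kappa=1-\varphi(1-e^{-2\tau})$. We show in App.~\ref{app:high} that the estimate
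\begin{align}\label{eq:esthigh}
\langle O\rangle_M=\frac D{MT}\sum_{s=1}^T\kappa^{1-s}a_{S_s}x_s
\end{align}
is unbiased and satisfies
\begin{align}\label{eq:varhigh}
\var(\langle O\rangle_M)\leqslant C_k\Big(\frac{N^{2k-1}}{M^2}+\frac{N^{(k-1)/2}}M\Big)\ninf O^2 .
\end{align}

\section{Optimality}\label{sec:lower}
We prove in App.~\ref{app:lower} that, for $N\geqslant N_k$ and $\epsilon\leqslant\epsilon_k$, every approximate state of precision $\epsilon$ built from batches of at most $t$ copies obeys
\begin{align}\label{eq:lower}
M\,h_k(t)\geqslant c_k\frac{N^k}{\epsilon^2},\qquad
h_k(t)=\begin{cases}t&\text{for }k=1,\\ \min\{t,\,N+t/N\}&\text{for }k\geqslant2.\end{cases}
\end{align}
The estimate may be biased and may be an arbitrary function of the outcome. Taking $t=M$ covers all joint measurements.

The hard states are $(\one+\delta O)/2^N$, where $O$ is a random $k$--body observable that moves a particle into or out of one distinguished mode. Such an observable has of the order of $N^{2k-1}$ parameters, and yet anticommutation keeps $\ninf O$ comparable with $\ntwo O$. The outcome has to distinguish $O$ from $-O$, which forces its total Fisher information about these parameters to be large.

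We then show that an outcome carries much Fisher information only if it indicates that many copies are polarised along a common one--body observable. This explains why the gain stops growing at $t=N$. Roughly speaking, a one--body observable is specified by $N^2$ bits and polarising one copy takes $N$ bits, so a typical outcome can polarise only $N$ copies in the same direction.

\begin{proof}[Proof of the Theorem]
By Eq.~\eqref{eq:vark} and Chebyshev's inequality, ${\cal O}(t'+N^k/(t'\epsilon^2))$ copies suffice for any batch size $t'\leqslant N$. The choices $t'=\min\{N,\lceil\sqrt N/\epsilon\rceil\}$, $t'=\min\{t,N\}$ and $t'=N$ give the upper bounds in Eqs.~\eqref{eq:t1}, \eqref{eq:t3} and~\eqref{eq:t4}. The last choice also gives $M_2(\epsilon)={\cal O}(N/\epsilon^2)$. Equation~\eqref{eq:varhigh} gives $M_2(\epsilon)={\cal O}(N^{3/2}/\epsilon+\sqrt N/\epsilon^2)$, where the first term dominates for $\epsilon\geqslant1/N$.

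For $k=1$, Eq.~\eqref{eq:lower} with $t=M$ gives $M=\Omega(\sqrt N/\epsilon)$. Estimating the occupation of one mode in a diagonal state is the same as estimating the bias of a coin, so $M=\Omega(1/\epsilon^2)$ as well. For $k\geqslant2$ and $t\leqslant N^2$ we have $h_k(t)\leqslant2\min\{t,N\}$, which proves Eq.~\eqref{eq:t3}. Finally, $t=M$ gives $MN+M^2/N\geqslant c_kN^k/\epsilon^2$. Hence $M=\Omega(\min\{N^{k-1}/\epsilon^2,N^{(k+1)/2}/\epsilon\})$, which completes Eqs.~\eqref{eq:t2} and~\eqref{eq:t4}. The statement on particle number is proved at the end of App.~\ref{app:lower}.
\end{proof}

\section{Related work}\label{sec:related}
\textit{Fermionic classical shadows.}~Random free--fermion unitaries followed by occupation measurements estimate monomials of degree $2k$ with variance ${\cal O}(N^k)$~\cite{Zhao,Wan,OGorman}, as do the measurements of Ref.~\cite{McNulty}. Improved bounds for more general observables are given in Ref.~\cite{WestPractical}. The exponent $k$ is optimal for single--copy measurements~\cite{Bonet,King,Anschuetz}, in agreement with the case $t=1$ of Eq.~\eqref{eq:lower}. For states with few particles, the number of modes can be replaced by the number of particles for suitable observables~\cite{Low,WestParticle,Koizumi}. Our lower bound applies at half filling, where the two numbers are comparable.

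\textit{Joint measurements on several copies.}~King, Gosset, Kothari and Babbush~\cite{King} estimate all monomials of a fixed degree with two--copy measurements and a number of copies logarithmic in $N$. For $O=\sum_Sa_S\Gamma_S$, precision $\epsilon$ on the monomials guarantees an error $\epsilon\sum_S|a_S|$, which can exceed $\epsilon\ninf O$ by a power of $N$. Equation~\eqref{eq:t3} shows that for the task~\eqref{eq:task} two copies save only a constant factor over one. Joint measurements are known to improve classical shadows for observables with bounded $\tr[O^2]$~\cite{Grier,Pelecanos}, with variances of a form similar to Eq.~\eqref{eq:var1}. For few--body observables $\tr[O^2]$ is exponentially large, so those bounds do not help here. A trade--off between batch size and number of copies is known for full tomography~\cite{ChenLiLiu}.

\textit{Origin of the techniques.}~Coupling non--commuting observables to Gaussian pointers is due to Arthurs and Kelly~\cite{AK}, and was applied to spin components in Ref.~\cite{DAriano}. A similar circuit, with access to the unitary that prepares the state, appears in Ref.~\cite{Huggins}. Sequences of weak collective measurements, as in Sec.~\ref{sec:high}, were used in Refs.~\cite{Shojaee,Sinha}. To our knowledge, the operator bound on the pointer noise (Lemma~\ref{lem:noise}) and its combination with blocks and random signs are new.

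Perturbations of the maximally mixed state are a standard source of lower bounds~\cite{CCHL}, as is the use of Fisher information with a log--concave prior~\cite{Aras}. The cancellation in the square of an odd operator underlies the bounds of Hastings and O'Donnell~\cite{HO} and of Christiansen~\cite{Christiansen}. For even degree, the state--independent bound in Lemma~\ref{lem:moments} is the known estimate of the commutation index~\cite{Anschuetz}. The proof of Lemma~\ref{lem:odd} is in the spirit of the Fock space methods of Ref.~\cite{BS}.

\section{Conclusions and outlook}
Fermionic approximate states cannot have the size--independent cost of their qubit counterparts, however they are defined. They can, however, be polynomially cheaper than any single--copy scheme. For the class of observables that contains electronic Hamiltonians, the optimal number of preparations at fixed precision is linear in the number of modes.

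Three cases remain open: the value of $M_2(\epsilon)$ for $\epsilon<1/N$, the dependence of $M_3(\epsilon)$ on $\epsilon$, and the exponent of $N$ for $k\geqslant4$ when more than $N^2$ copies are measured together. We conjecture that this exponent is $k-1$. On the practical side, we have treated the pointers as ideal and have not optimised the constants. It would be useful to know how far the number of pointers can be reduced and how the procedure behaves under noise.

\appendix

\section{Majorana polynomials}\label{app:poly}
Every change of signs $\gamma_i\to\pm\gamma_i$ extends to a $*$--automorphism. An average of such maps therefore does not increase the spectral norm. We use three of these averages:
\begin{itemize}
\item ${\cal E}_B$, from independent uniform signs on a set $B$, deletes the monomials that meet $B$;
\item ${\cal P}_B$, from one common uniform sign on $B$, deletes the monomials with $|S\cap B|$ odd;
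\item ${\cal D}_z$, from independent signs of mean $z\in[-1,1]$, multiplies $\Gamma_S$ by $z^{|S|}$.
\end{itemize}
If $O=\sum_{j\leqslant k}O_{2j}$ with $O_{2j}\in\V_{2j}$, the polynomial ${\cal D}_zO=\sum_jz^{2j}O_{2j}$ has norm at most $\ninf O$ on $[-1,1]$. Lagrange interpolation gives $\ninf{O_{2j}}\leqslant C_k\ninf O$. Also, a monomial of degree $2k$ has two indices in each of $k$ blocks exactly when it has a non--zero even number in each. For $O\in\V_{2k}$ this gives
\begin{align}\label{eq:tilde}
\tilde O=\prod_{j=1}^k({\cal P}_{B_j}-{\cal E}_{B_j})\,O,\qquad\ninf{\tilde O}\leqslant2^k\ninf O .
\end{align}

For a positive semidefinite operator $\sigma$ we define
\begin{align}
\Lambda_r(\sigma)=\max\{\tr[\sigma A^2]:A\in\V_r,\ \ntwo A=1\}.
\end{align}
Note that $\Lambda_0=\Lambda_1=\tr\,\sigma$. The next lemma says that all these quantities are controlled by $\Lambda_2$, and that only even degrees bring a new factor of $N$.

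\begin{lemma}\label{lem:moments}
We have $\Lambda_2\leqslant N\,\tr\,\sigma$ and $\Lambda_r\leqslant C_rN^{\lfloor r/2\rfloor-1}(\tr\,\sigma+\Lambda_2)$ for $r\geqslant2$. In particular, $\Lambda_r\leqslant C_rN^{\lfloor r/2\rfloor}\tr\,\sigma$ for all $r$.
\end{lemma}
\begin{proof}
For $A=\sum_Sa_S\Gamma_S\in\V_r$ and a set $I$, let $A_I=\sum_{S\supseteq I}a_S\Gamma_S$. Up to an overall phase, $\Gamma_IA_I$ is an element of $\V_{r-|I|}$ of norm $\ntwo{A_I}$. Moreover $A_I^2=(\Gamma_IA_I)^\dagger(\Gamma_IA_I)$. Hence
\begin{align}\label{eq:AI}
\sum_{|I|=j}\tr[\sigma A_I^2]\leqslant\binom rj\Lambda_{r-j}\ntwo A^2 .
\end{align}
From $rA=\sum_{|I|=1}A_I$ and the Cauchy--Schwarz inequality we get $r^2A^2\leqslant2N\sum_{|I|=1}A_I^2$. Thus $\Lambda_r\leqslant N\Lambda_{r-1}$ for $r\geqslant2$.

For a second operator $A'=\sum_Sa'_S\Gamma_S$, inclusion--exclusion gives
\begin{align}\label{eq:ie}
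\sum_I(-1)^{|I|}A_IA'_I=\sum_{S\cap S'=\emptyset}a_Sa'_{S'}\Gamma_S\Gamma_{S'} .
\end{align}
If $A'=A$ and $r$ is odd, the right side vanishes because disjoint odd monomials anticommute. Since $A_\emptyset=A$, it follows that $A^2\leqslant\sum_{|I|\text{ odd}}A_I^2$. By Eq.~\eqref{eq:AI}, $\Lambda_r\leqslant\sum_{j\text{ odd}}\binom rj\Lambda_{r-j}$ for odd $r$. The lemma follows by induction, using this bound at odd degrees and the previous one at even degrees.
\end{proof}

\begin{lemma}\label{lem:comm}
For $O\in\V_{2k}$ and every state $\sigma$,
$\sum_{|S|=2k}\tr\big[\sigma\,i[\Gamma_S,O]\big]^2\leqslant C_kN^{k-1}\ninf O^2$.
\end{lemma}
\begin{proof}
It suffices to bound $\ninf{[A,O]}^2$ for $A\in\V_{2k}$ with $\ntwo A=1$. Disjoint even monomials commute, so Eq.~\eqref{eq:ie} gives $[A,O]=-\sum_{I\neq\emptyset}(-1)^{|I|}[A_I,O_I]$. By the Cauchy--Schwarz inequality,
\begin{align}
\ninf{[A,O]}^2\leqslant4\,\Big\Vert\sum_{I\neq\emptyset}A_I^2\Big\Vert_\infty\Big\Vert\sum_IO_I^2\Big\Vert_\infty .
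\end{align}
The first norm is at most $C_kN^{k-1}$ by Eq.~\eqref{eq:AI} and Lemma~\ref{lem:moments}. In the second sum, the term $\Gamma_S\Gamma_{S'}$ of $O^2$ occurs $2^{|S\cap S'|}=2^{2k-|S\triangle S'|/2}$ times. Therefore $\sum_IO_I^2=4^k{\cal D}_{1/\sqrt2}(O^2)$, which has norm at most $4^k\ninf O^2$.
\end{proof}

\begin{lemma}\label{lem:odd}
Let $r$ be odd, $D_r=\binom{2N}r$ and $Q=\sum_{|S|=r}g_S\Gamma_S$, where the $g_S$ are independent standard Gaussian variables. Then $\E\ninf Q\leqslant2\sqrt{(1+r^2)D_r}$.
\end{lemma}
\begin{proof}
Consider the polynomials in $g$ with values in $\mathbb C^{2^N}$, with the Gaussian inner product. On this space $b_S=\partial/\partial g_S$ has adjoint $b_S^\dagger=g_S-b_S$, and $[b_S,b_{S'}^\dagger]=\delta_{SS'}$. Multiplication by $Q$ equals $b+b^\dagger$ with $b=\sum_Sb_S\Gamma_S$. Writing $S\sim S'$ when $\Gamma_S$ and $\Gamma_{S'}$ commute, we find
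\begin{align}
bb^\dagger+b^\dagger b=D_r+2\sum_{S\sim S'}(b_{S'}\Gamma_{S'})^\dagger(b_S\Gamma_S).
\end{align}
Commuting odd monomials must intersect, so each $S$ is related to at most $r^2D_r/(2N)$ sets. The right side is thus at most $D_r+(r^2D_r/N)\sum_Sb_S^\dagger b_S$. The number operator $\sum_Sb_S^\dagger b_S$ is at most $N$ on polynomials $\xi$ of degree at most $N$. For these we obtain $\Vert Q\xi\Vert^2\leqslant2(1+r^2)D_r\Vert\xi\Vert^2$. Applying this $N$ times to each constant basis vector gives
$\E\ninf Q^{2N}\leqslant\E\,\tr[Q^{2N}]\leqslant2^N\big(2(1+r^2)D_r\big)^N$.
\end{proof}

We shall also use the Poincar\'e inequality of Brascamp and Lieb~\cite{BL}. If $\nu$ is a Gaussian measure of covariance $w\one$, possibly conditioned on a convex set of positive measure, then
\begin{align}\label{eq:poincare}
\var_\nu(f)\leqslant w\,\E_\nu|\nabla f|^2
\end{align}
for smooth $f$. Summing over components extends it to functions with values in a Hilbert space.

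\section{One--body observables}\label{app:one}
We analyse the measurement for a block $B$ of $m\geqslant2$ indices and arbitrary signs $\omega_1,\ldots,\omega_t$, as needed in App.~\ref{app:k}. Greek indices run over the pairs in $B$, and $e_\alpha$ are the corresponding unit vectors.

Let $A(v)=\sum_\alpha v_\alpha\Gamma_\alpha$ and define a Lie bracket by $A([u,v])=i[A(u),A(v)]$. The matrix $\ad_u=[u,\cdot\,]$ is real and antisymmetric, and $e^{iA(u)}A(v)e^{-iA(u)}=A(e^{\ad_u}v)$. In the momentum representation $\hat x_\alpha=i\partial/\partial p_\alpha$, and the coupling is $U=\bigotimes_ce^{-i\omega_cA(p)}$. Differentiating the exponential gives
\begin{align}\label{eq:heis}
U^\dagger\hat x_\alpha U=\hat x_\alpha+\sum_{c=1}^t\omega_c\,A\big(\Phi(\omega_cp)e_\alpha\big)^{(c)},\qquad\Phi(p)=\int_0^1e^{u\,\ad_p}\,du .
\end{align}

Let $\chi$ be the initial state of the pointers. In this state $p$ is Gaussian with covariance $\one/(8N)$. This law is invariant under sign changes and permutations of the Majorana operators. The former make $\E\,\Phi(p)$ diagonal and the latter make its diagonal constant. We can therefore define $\mu\leqslant1$ by
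\begin{align}\label{eq:mu}
\E\,\Phi(\pm p)=\mu\one .
\end{align}
Each $\Gamma_\alpha$ anticommutes with $2(m-2)$ others, so $\E|\ad_pe_\alpha|^2=8(m-2)/(8N)\leqslant2$. From $\cos x\geqslant1-x^2/2$ we obtain $\mu\geqslant1-\E|\ad_pe_\alpha|^2/6\geqslant2/3$.

The recorded numbers $y_\alpha$ are the joint outcomes of the commuting operators $Y_\alpha=\mu^{-1}U^\dagger\hat x_\alpha U$. We split these into signal and noise,
\begin{align}
Y_\alpha=L_\alpha+Z_\alpha,\qquad L_\alpha=\sum_c\omega_c\Gamma_\alpha^{(c)} .
\end{align}

\begin{lemma}\label{lem:noise}
We have $\langle\chi|Z_\alpha|\chi\rangle=0$ as an operator on the copies. If $t\leqslant N$, then for all vectors $\xi_\alpha$ of the copies and of any auxiliary system,
\begin{align}
\Big\Vert\sum_\alpha Z_\alpha(\xi_\alpha\otimes\chi)\Big\Vert^2\leqslant144N\sum_\alpha\Vert\xi_\alpha\Vert^2 .
\end{align}
\end{lemma}
\begin{proof}
The first statement follows from Eqs.~\eqref{eq:heis} and~\eqref{eq:mu}. For the second, consider a group of $t'$ copies and let $G(v)$ be the sum of $A(v)^{(c)}$ over the group. Let ${\cal K}$ be the block matrix with entries ${\cal K}_{\beta\alpha}=G([e_\beta,e_\alpha])$. We claim that
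\begin{align}\label{eq:K}
\ninf{{\cal K}}\leqslant4t'+8m .
\end{align}
For $m=2$ we have ${\cal K}=0$, so let $m\geqslant3$. The operators $X_\zeta=G(e_\zeta)/2$ and $X'_\zeta=\ad_{e_\zeta}/(2i)$ are the standard Hermitian generators of $\mathfrak{so}(m)$ on the copies and in the adjoint representation. Since the structure constants are totally antisymmetric,
\begin{align}
{\cal K}=-4i\sum_\zeta X'_\zeta\otimes X_\zeta=-2i\,({\cal C}_{\rm tot}-{\cal C}_{\rm copies}-{\cal C}_{\rm ad}).
\end{align}
Here each ${\cal C}$ is the Casimir operator, the sum of the squared generators, of the indicated representation, and ${\cal C}_{\rm ad}=2(m-2)$.

We use two standard facts~\cite{Knapp}. On the irreducible representation of highest weight $\lambda$, the Casimir operator equals $\sum_{l\leqslant m/2}\lambda_l(\lambda_l+m-2l)$. Every highest weight in the tensor product of that representation with the adjoint one has the form $\lambda+\lambda'$, where $\lambda'$ is a root or zero. In particular $\sum_l|\lambda'_l|=\sum_l\lambda_l'^2\leqslant2$. On the copies $|\lambda_l|\leqslant t'/2$, because $\ninf{X_\zeta}\leqslant t'/2$. The eigenvalues of ${\cal C}_{\rm tot}-{\cal C}_{\rm copies}$ thus have modulus at most $2t'+2+2(m-2)$, and Eq.~\eqref{eq:K} follows.

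Now let $F(p)=\sum_\alpha G(\Phi(p)e_\alpha)\xi_\alpha$ and $\Vert\xi\Vert^2=\sum_\alpha\Vert\xi_\alpha\Vert^2$. Since $e^{u\,\ad_p}$ preserves the bracket,
\begin{align}
\frac\partial{\partial p_\beta}\Phi(p)e_\alpha=\int_0^1du\int_0^udu'\,\big[e^{u'\ad_p}e_\beta,\,e^{u\,\ad_p}e_\alpha\big].
\end{align}
The map that takes $(\xi_\alpha)$ to $(\partial F/\partial p_\beta)$ is therefore an integral, of total weight $1/2$, of ${\cal K}$ multiplied on both sides by orthogonal matrices. Its norm is at most $2t'+4m$. By Eq.~\eqref{eq:poincare},
\begin{align}\label{eq:F}
\big(\E\Vert F-\E F\Vert^2\big)^{1/2}\leqslant\frac{2t'+4m}{\sqrt{8N}}\,\Vert\xi\Vert .
\end{align}

According to Eq.~\eqref{eq:heis}, $\mu\sum_\alpha Z_\alpha(\xi_\alpha\otimes\chi)$ is a sum of three vectors. The first is $\sum_\alpha\xi_\alpha\otimes\hat x_\alpha\chi$, of norm $\sqrt{2N}\Vert\xi\Vert$. The other two have the form $\pm(F(\pm p)-\E F)\chi(p)$, one for the group of copies of each sign, and are bounded by Eq.~\eqref{eq:F}. With $t\leqslant N$, $m\leqslant2N$ and $\mu\geqslant2/3$, the norm we seek is at most
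$\frac32\big(\sqrt{2N}+18N/\sqrt{8N}\big)\Vert\xi\Vert\leqslant12\sqrt N\,\Vert\xi\Vert$.
\end{proof}

To obtain Eq.~\eqref{eq:var1}, take $m=2N$ and all signs positive, and let $\Psi$ purify $\rho^{\otimes t}$. The second moment of $tR[O]=\sum_\alpha a_\alpha y_\alpha$ is the squared norm of
\begin{align}
\sum_cO^{(c)}\Psi\otimes\chi+\sum_\alpha Z_\alpha(a_\alpha\Psi\otimes\chi).
\end{align}
By Lemma~\ref{lem:noise}, the second vector is orthogonal to the first and to $\Psi\otimes\chi$, and its squared norm is at most $144N\ntwo O^2$. Hence the mean of $R[O]$ is $\tr[\rho O]$ and Eq.~\eqref{eq:var1} holds. This also proves Eq.~\eqref{eq:vark} for $k=1$.

\section{\boldmath{$k$}--body observables}\label{app:k}
Let $k\geqslant2$ and fix the blocks. If a block has fewer than two indices, both $\tilde O$ and $R[O]$ vanish, so assume otherwise. Even operators on different blocks commute. For given signs we can thus write $Y_{\alpha_j}=L_{\alpha_j}+Z_{\alpha_j}$ in each block as in App.~\ref{app:one}, and operators of different blocks commute. Let $\chi_j$ be the initial state of the pointers of block $j$ and let $\chi=\bigotimes_j\chi_j$. We expand
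\begin{align}
\sum_{\bm\alpha}a_{\bm\alpha}\prod_jY_{\alpha_j}(\Psi\otimes\chi)=\sum_{J\subseteq\{1,\ldots,k\}}v_J,\qquad
v_J=\sum_{\bm\alpha}a_{\bm\alpha}\prod_{j\in J}Z_{\alpha_j}\prod_{j\notin J}L_{\alpha_j}(\Psi\otimes\chi).
\end{align}
The projector onto $\chi_j$ annihilates $v_J$ if $j\in J$ and fixes it otherwise. So the $v_J$ are mutually orthogonal, and only $v_\emptyset$ contributes to the mean.

{\it The mean.} The average of $\prod_j\omega_{c_jj}$ is $1$ if $c_1=\cdots=c_k$ and is $0$ otherwise. Averaging over the signs therefore turns $\sum_{\bm\alpha}a_{\bm\alpha}\prod_jL_{\alpha_j}$ into $\sum_c\tilde O^{(c)}$. Averaging over the blocks turns $\tilde O$ into $q_kO$. Hence $R[O]$ is unbiased.

{\it The terms with $J\neq\emptyset$.} Applying Lemma~\ref{lem:noise} once for each $j\in J$, with the other pointers included in the auxiliary system, gives
\begin{align}\label{eq:vJ}
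\Vert v_J\Vert^2\leqslant(144N)^{|J|}\sum_{\bm\alpha_J}\Big\Vert\sum_{\bm\alpha_{J^c}}a_{\bm\alpha}\prod_{j\notin J}L_{\alpha_j}\Psi\Big\Vert^2 .
\end{align}
Write $\tilde O=\sum_{\bm\alpha_J}\big(\prod_{j\in J}\Gamma_{\alpha_j}\big)H_{\bm\alpha_J}$, where the Hermitian operators $H_{\bm\alpha_J}$ act on the remaining blocks. With $B=\bigcup_{j\in J}B_j$ we have
\begin{align}\label{eq:H}
\sum_{\bm\alpha_J}H_{\bm\alpha_J}^2={\cal E}_B(\tilde O^2)\leqslant\ninf{\tilde O}^2\,\one .
\end{align}
Since the monomials are linearly independent, the algebra generated by the even algebras of the blocks is their tensor product. For any list of copies $\bm c=(c_j)_{j\notin J}$, placing the operators of block $j$ on copy $c_j$ therefore defines a unital $*$--homomorphism $\pi_{\bm c}$. It preserves operator inequalities and does not increase norms.

The vector inside the norm in Eq.~\eqref{eq:vJ} is $\sum_{\bm c}\omega_{\bm c}\,\pi_{\bm c}(H_{\bm\alpha_J})\Psi$, where $\omega_{\bm c}=\prod_{j\notin J}\omega_{c_jj}$. Because $J\neq\emptyset$, the signs involved are independent, so the $\omega_{\bm c}$ are orthonormal random variables. Equation~\eqref{eq:H} then yields
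\begin{align}
\E_\omega\Vert v_J\Vert^2\leqslant(144N)^{|J|}\,t^{k-|J|}\,\ninf{\tilde O}^2 .
\end{align}

{\it The term with $J=\emptyset$.} Here $v_\emptyset=\sum_{\bm c}\omega_{\bm c}\,\pi_{\bm c}(\tilde O)\Psi\otimes\chi$. The average of $\omega_{\bm c}\omega_{\bm c'}$ vanishes unless, for every copy $c$, the set of $j$ for which exactly one of $c_j,c'_j$ equals $c$ is either empty or the whole of $\{1,\ldots,k\}$. This requires $\bm c=\bm c'$, or else that $\{c_j,c'_j\}$ is the same pair of distinct copies for all $j$. There are $t^k+2^k\binom t2$ such pairs of lists, and each contributes at most $\ninf{\tilde O}^2$.

Adding the contributions and using Eq.~\eqref{eq:tilde}, we arrive at
\begin{align}
\E\,R[O]^2\leqslant\frac{4^k}{q_k^2\,t^2}\Big((144N+t)^k+2^{k-1}t^2\Big)\ninf O^2\leqslant C_k\frac{N^k}{t^2}\ninf O^2 .
\end{align}
Averaging $M/t$ independent snapshots proves Eq.~\eqref{eq:vark}.

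\section{High precision}\label{app:high}
We take $\ninf O=1$. Anticommuting even monomials must intersect, so $\varphi\leqslant2k^2/N$. With the parameters of Eq.~\eqref{eq:param},
\begin{align}
\kappa^T\geqslant1-2\varphi\tau T=1-2\varphi D\theta\geqslant1/2 .
\end{align}
Let $p_s$ be the momentum of the $s$th pointer and define
\begin{align}
V_s=e^{-ip_s\Gamma_{S_s}}\cdots e^{-ip_1\Gamma_{S_1}},\qquad O_s=\kappa^{-s}V_s^\dagger OV_s .
\end{align}
If $\Gamma_S$ and $\Gamma_{S'}$ anticommute, the average of $e^{ip\Gamma_S}\Gamma_{S'}e^{-ip\Gamma_S}$ over $p$ is $e^{-2\tau}\Gamma_{S'}$. It follows that $O_s$ is a martingale with respect to the variables $(S_s,p_s)$, with $O_0=O$ and $\ninf{O_s}\leqslant2$.

We may postpone all position measurements to the end. In the Heisenberg picture the $s$th position is $\hat x_s+\sum_c(V_{s-1}^\dagger\Gamma_{S_s}V_{s-1})^{(c)}$. Put
\begin{align}
\bar O=\frac1T\sum_{s=1}^TO_{s-1},\qquad\Delta=\frac1T\sum_{s=1}^T\kappa^{1-s}V_{s-1}^\dagger(Da_{S_s}\Gamma_{S_s}-O)V_{s-1}.
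\end{align}
Given the sets $S_s$, the error of the estimate~\eqref{eq:esthigh} is the outcome of the observable
\begin{align}
\frac D{MT}\sum_s\kappa^{1-s}a_{S_s}\hat x_s+\frac1M\sum_c\Delta^{(c)}+\frac1M\sum_c\big(\bar O-\tr[\rho\bar O]\big)^{(c)}+\tr[\rho(\bar O-O)] .
\end{align}
Each of the four terms has mean zero. We bound their mean squares, that is, the squared norms of their actions on the purified initial state, averaged over the sets.

The first is at most $D/(M^2T\tau)=1/(\theta M^2)$, since $\E a_{S_s}^2\leqslant1/D$. For the second, $\Delta^{(c)}$ applied to a fixed unit vector is a sum of $T$ martingale differences, each of mean square at most $4D/T^2$. Its mean square is thus at most $4D/T\leqslant4/M$. The third is at most $4/M$, because the copies are independent and $\ninf{\bar O}\leqslant2$.

For the fourth, let $\sigma=V_{s-1}\rho V_{s-1}^\dagger$. Taylor's formula gives
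\begin{align}
\tr[\sigma(e^{ip\Gamma_S}Oe^{-ip\Gamma_S}-O)]=p\,\tr\big[\sigma\,i[\Gamma_S,O]\big]+{\cal R},\qquad|{\cal R}|\leqslant2p^2 .
\end{align}
By Lemma~\ref{lem:comm}, each increment of the martingale $\tr[\rho O_s]$ has variance at most $C_k(\tau N^{k-1}/D+\tau^2)$. The mean square of the fourth term is therefore at most
\begin{align}
C_k\big(\theta N^{k-1}+\theta^2D^2/T\big)\leqslant C_k\big(\theta N^{k-1}+1/M\big).
\end{align}
By the triangle inequality, $\var(\langle O\rangle_M)\leqslant C_k\big(1/(\theta M^2)+\theta N^{k-1}+1/M\big)$. Substituting the value of $\theta$ proves Eq.~\eqref{eq:varhigh}.

\section{Lower bound}\label{app:lower}
{\it The hard states.} Let $f_j=(\gamma_{2j-1}+i\gamma_{2j})/2$ and $r=2k-1$. Let ${\cal W}$ be the real span of the operators
\begin{align}
z\,f_N^\dagger f_{i_1}^\dagger\cdots f_{i_{k-1}}^\dagger f_{j_1}\cdots f_{j_k}+\text{h.c.},
\end{align}
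with $z$ complex and the $2k$ modes all distinct. Its elements conserve the particle number, and its dimension is $d=2\binom{N-1}{k-1}\binom{N-k}k\geqslant c_kN^r$. Every $A\in{\cal W}$ has the form
\begin{align}\label{eq:W}
A=i\gamma_{2N-1}Q+i\gamma_{2N}Q',\qquad\ntwo A^2=\ntwo Q^2+\ntwo{Q'}^2,
\end{align}
where $Q,Q'\in\V_r$ do not involve mode $N$. In particular $A^2\leqslant2(Q^2+Q'^2)$.

Let $G$ be a standard Gaussian element of ${\cal W}$ with respect to $\ntwo\cdot$. A standard Gaussian vector in a subspace is a conditional expectation of a standard Gaussian vector in the whole space. Jensen's inequality, Eq.~\eqref{eq:W} and Lemma~\ref{lem:odd} thus give
\begin{align}
\E\ninf G\leqslant4\sqrt{(1+r^2)D_r}\leqslant K\sqrt d,
\end{align}
where $K$ depends only on $k$.

Let $\nu$ be the law of $O=G/(2K\sqrt d)$ conditioned on $\ninf O\leqslant1$. This event is convex and symmetric, and has probability at least $1/2$. So $\nu$ is symmetric and satisfies Eq.~\eqref{eq:poincare} with $w=1/(4K^2d)$. By Chebyshev's inequality, $\Pr[\ntwo G^2<d/2]\leqslant8/d$. Hence, once $d\geqslant32$,
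\begin{align}\label{eq:good}
\nu\big(\ntwo O^2\geqslant1/(8K^2)\big)\geqslant1/2 .
\end{align}
We set $\epsilon_k=1/(18K^2)$ and $\delta=9K^2\epsilon\leqslant1/2$, and consider the states $\rho_O=(\one+\delta O)/2^N$.

{\it The Fisher information that is required.} Consider a scheme of precision $\epsilon$. Let $P_O(y)$ be the density of its outcome on $\rho_O$, relative to its law on $\rho_0$. This is a polynomial in $O$, strictly positive for $\ninf O\leqslant1$. The trace of the Fisher information matrix is
\begin{align}
{\cal I}(O)=\int P_O\,|\nabla\log P_O|^2=4\int\big|\nabla\sqrt{P_O}\big|^2,
\end{align}
where the gradient is taken in ${\cal W}$.

On the event in Eq.~\eqref{eq:good}, the values $\tr[\rho_{\pm O}O]=\pm\delta\ntwo O^2$ exceed $\epsilon$ in modulus. The sign of the estimate of $O$ then identifies the state with probability at least $2/3$. Thus $P_O$ and $P_{-O}$ are at total variation distance at least $1/3$, which implies $\int(\sqrt{P_O}-\sqrt{P_{-O}})^2\geqslant1/9$. Using the symmetry of $\nu$ and Eq.~\eqref{eq:poincare} for each $y$, we obtain
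\begin{align}\label{eq:need}
\frac1{18}\leqslant\E_\nu\int\big(\sqrt{P_O}-\sqrt{P_{-O}}\big)^2\leqslant4\int\var_\nu\big(\sqrt{P_O}\big)\leqslant\frac{\E_\nu\,{\cal I}(O)}{4K^2d}.
\end{align}

{\it The Fisher information that is available.}
\begin{lemma}\label{lem:fisher}
For every measurement on $t$ copies and every $O\in{\cal W}$ with $\ninf O\leqslant1$, we have ${\cal I}(O)\leqslant C_k\,\delta^2N^{k-1}\,t\,h_k(t)$.
\end{lemma}
\begin{proof}
Write $\rho=\rho_O$ and $H=(\one+\delta O)^{-1/2}$, so that $H^2\leqslant2\cdot\one$. Let $F_y$ be the operator density of the measurement, so that $P_O(y)=\tr[F_y\rho^{\otimes t}]$. Define the states
\begin{align}
\eta_y=\frac{(\rho^{1/2})^{\otimes t}F_y(\rho^{1/2})^{\otimes t}}{P_O(y)} .
\end{align}
When $y$ is drawn from $P_O$, they satisfy $\E_y\eta_y=\rho^{\otimes t}$. Let $\bar\eta_y$ be the average of the $t$ single--copy marginals of $\eta_y$, and let $\sigma_y=H\bar\eta_yH$. Then $\sigma_y\geqslant0$ and $\tr\,\sigma_y\leqslant2$.

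The derivative of $\rho$ in the direction $A\in{\cal W}$ is $\delta\rho^{1/2}HAH\rho^{1/2}$. The derivative of $\log P_O(y)$ is therefore $\delta t\,\tr[\sigma_yA]$. We have $\tr[\sigma_yA]^2\leqslant\tr[\sigma_y]\,\tr[\sigma_yA^2]$. Maximising over $\ntwo A=1$ and using Eq.~\eqref{eq:W} gives
\begin{align}\label{eq:score}
{\cal I}(O)\leqslant4\delta^2t^2\,\E_y\Lambda_{2k-1}(\sigma_y).
\end{align}
For $k=1$ this proves the lemma, since $\Lambda_1\leqslant2$.

For $k\geqslant2$ we have to bound $\E_y\Lambda_2(\sigma_y)$. Let ${\cal N}$ be a $1/4$--net of the unit sphere of $\V_2$ with $\log|{\cal N}|\leqslant\binom{2N}2\log9\leqslant5N^2$. The maximum of a positive semidefinite quadratic form on the sphere is at most twice its maximum on the net. With $X_A=HA^2H/8$, this gives
\begin{align}
\frac t{16}\Lambda_2(\sigma_y)\leqslant\max_{A\in{\cal N}}\tr\Big[\eta_y\sum_{c=1}^tX_A^{(c)}\Big].
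\end{align}
By convexity of the exponential and $\E_y\eta_y=\rho^{\otimes t}$,
\begin{align}\label{eq:exp}
\exp\Big(\frac t{16}\E_y\Lambda_2(\sigma_y)\Big)\leqslant\sum_{A\in{\cal N}}\E_y\tr\big[\eta_y(e^{X_A})^{\otimes t}\big]=\sum_{A\in{\cal N}}\tr[\rho\,e^{X_A}]^t .
\end{align}

An orthogonal change of Majorana basis brings a unit vector $A\in\V_2$ to the form $\sum_la_l\,i\gamma_{2l-1}\gamma_{2l}$ with $\sum_la_l^2=1$. Hence $2^{-N}\tr\,e^{uA}=\prod_l\cosh(ua_l)\leqslant e^{u^2/2}$. Averaging over a centred Gaussian $u$ of variance $1/2$ yields $2^{-N}\tr\,e^{A^2/4}\leqslant\sqrt2$. The operator $X_A$ has the same spectrum as $AH^2A/8\leqslant A^2/4$, and $\rho\leqslant\frac32\,2^{-N}\one$. Therefore $\tr[\rho\,e^{X_A}]\leqslant\frac32\sqrt2<e$, and Eq.~\eqref{eq:exp} gives
\begin{align}
\E_y\Lambda_2(\sigma_y)\leqslant16\Big(1+\frac{5N^2}t\Big).
\end{align}
We also have $\Lambda_2(\sigma_y)\leqslant2N$. Lemma~\ref{lem:moments} and Eq.~\eqref{eq:score} now give
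\begin{align}
{\cal I}(O)\leqslant C_k\,\delta^2t^2N^{k-2}\min\{N,\,1+N^2/t\}=C_k\,\delta^2N^{k-1}\,t\,h_k(t),
\end{align}
as claimed.
\end{proof}

{\it Conclusion.} In an adaptive scheme, $\nabla\log P_O$ is the sum of the scores of the successive batches. Each score has mean zero given the earlier outcomes, so their mean squares add. Lemma~\ref{lem:fisher} applies to each batch conditionally on the earlier outcomes. The function $h_k$ is increasing, and the batch sizes are at most $t$ and sum to at most $M$. Hence
\begin{align}
{\cal I}(O)\leqslant C_k\,\delta^2N^{k-1}M\,h_k(t).
\end{align}
Comparing with Eq.~\eqref{eq:need}, where $d\geqslant c_kN^{2k-1}$ and $\delta=9K^2\epsilon$, proves Eq.~\eqref{eq:lower}.

All the observables used above, and in the coin argument of Sec.~\ref{sec:lower}, conserve the particle number. To give the states a definite particle number, carry out the construction on the first $N'=\lfloor N/2\rfloor$ modes. On each copy, measure the number $n$ of particles in these modes and fill $N'-n$ of the remaining ones. This channel does not depend on $O$, preserves the expectation values of the observables used, and produces a state with exactly $N'$ particles. A scheme for such states therefore yields a scheme for the hard states on $N'$ modes, and the lower bounds change only by constant factors.

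\end{document}
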